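# Learned Weights on Random Masks: A Sharp $\ell_p$ Stability Threshold for Biregular Expander Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

An Expander sparse autoencoder learns a decoder $W\in\mathbb R^{m\times n}$ on a fixed random mask with $d$ entries per column. Mendoza-Smith (2026) showed that expansion and column flatness make such a decoder stable on sparse codes in $\ell_1$. We determine how far learned weights can move this guarantee towards $\ell_2$. Take a uniformly random mask with fixed column degree $d\ge3$ and row degree $D>d$, and put
$$p_\star=1+\frac{\log(d-1)}{\log(D-1)}<2 .$$
The following hold with high probability as $n\to\infty$. For $1\le p<p_\star$, every decoder with entries $\pm1/\sqrt d$ on the mask is $\ell_p$-stable up to linear sparsity. For $p>p_\star$, **every** real matrix on the mask has a kernel vector $u$ with $\|u\|_\infty=1$ and $\|u\|_p=O(1)$. Consequently, with $\gamma=1/p_\star-1/2$, the best restricted singular value of a unit-column decoder is $k^{-\gamma+o(1)}$ at sparsity $1\ll k\ll n$, and the least Euclidean distortion of its kernel is $n^{\gamma+o(1)}$. Flat weights attain both exponents. The negative results extend, with a slightly larger threshold, to masks with independent columns.

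## 1 Introduction

A sparse autoencoder (SAE) explains an activation $h\in\mathbb R^m$ as $h\approx Wx$, where the code $x\in\mathbb R^n$ is sparse and $m<n$. The explanation is stable when nearby activations have nearby codes, which requires a lower bound on $\|Wu\|/\|u\|$ for sparse $u$. Expander SAEs (Mendoza-Smith, 2026) fix a random mask and train only the $dn$ weights on it. Their identifiability theorem gives such a bound in $\ell_1$, with a constant independent of the sparsity.

These models are trained and evaluated in $\ell_2$, and dense Gaussian dictionaries are stable in that norm at linear sparsity (Candès and Tao, 2005). Random sparse sign matrices are not (Guruswami, Manohar and Mosheiff, 2022a). An Expander SAE, however, has $dn$ real parameters that are chosen after the mask is drawn. We ask how much this freedom can buy, and prove the following.

- **An obstruction for all weights.** On a random mask of fixed degree, every real matrix has an exact kernel vector whose sorted entries decay at a prescribed polynomial rate. We assume nothing about flatness, precision or conditioning.
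- **A matching guarantee.** For masks with row degrees at most $D$, we extend the identifiability theorem from $\ell_1$ to $\ell_p$. On random biregular masks the two results meet at $p_\star$.
- **Optimal exponents.** On those masks we find the best stability exponent in every $\ell_p$ norm and the best distortion exponent. The normalised, untrained mask attains all of them.
- **Growing degree.** For independent columns and a fixed ratio $m/n<1$, a kernel of bounded distortion requires $d=n^{\Omega(1)}$, whatever the weights.

**Related work.** The $\ell_1$ theory of binary expanders is due to Berinde et al. (2008). Guruswami, Lee and Wigderson (2008) asked whether a very sparse matrix can have a kernel of proportional dimension and bounded distortion, as dense random matrices do (Kashin, 1977).

The closest work is Guruswami, Manohar and Mosheiff (2022a), on random biregular matrices with random signs. They prove distortion $n^{\Omega(\log(n/m)/\log D)}$, with a converse up to the constant in the exponent. They also locate the onset of $\ell_p$ restricted isometry up to a constant factor in $D^{2-p}$. Their tree vector, which is related to a construction of Alon, works for any signs and already exhibits the decay rate behind $p_\star$. It uses equal magnitudes, and they round it into the kernel with a singular value bound for random signs. We remove both restrictions and, at fixed degrees, close both constant gaps. For arbitrary supports, Guruswami, Manohar and Mosheiff (2022b) show that two-sided $\ell_2$ restricted isometry in the proportional regime forces rows of weight $\Omega(\log n)$. That result does not bound the distortion of the kernel.

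Our proof borrows three tools. They are the Bethe free energy of matchings (Gurvits, 2011; Vontobel, 2013), the idea of capping leverage scores by reweighting some of the vectors (Cohen et al., 2015), and the recursion linking matchings to resolvents on trees (Heilmann and Lieb, 1972; Bordenave, Lelarge and Salez, 2013).

## 2 Background

We identify a mask $M\in\{0,1\}^{m\times n}$ with a bipartite graph on rows $a$ and columns $j$. For a set $S$ of columns, $\Gamma(S)$ is the set of adjacent rows. A mask with column degree $d$ is a $(k,\varepsilon,d)$-expander if $|\Gamma(S)|\ge(1-\varepsilon)d|S|$ whenever $|S|\le k$.

A *decoder* is a real matrix supported on $M$ whose columns have unit Euclidean norm. Its flatness is $\beta=\sqrt d\max|W_{aj}|$, and it is *flat* if $\beta=1$. We study the stability constant and the kernel distortion,
$$\sigma_{k,p}(W)=\min_{0<\|u\|_0\le k}\frac{\|Wu\|_p}{\|u\|_p},\qquad \Delta(W)=\max_{0\ne u\in\ker W}\frac{\sqrt n\,\|u\|_2}{\|u\|_1}.$$
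In this notation, Mendoza-Smith (2026, Theorem 3.1) proves $\sigma_{2k,1}(W)\ge\sqrt d\,(1/\beta-2\beta\varepsilon)$ on a $(2k,\varepsilon,d)$-expander when $2\beta^2\varepsilon<1$.

### 2.1 Random masks

Unless stated otherwise, $3\le d<D$ are fixed integers, $\delta=d/D$, and $n\to\infty$ with $m=\delta n$. In the *biregular model*, $M$ is uniform among masks with column degree $d$ and row degree $D$. In the *independent model*, its columns are independent uniform $d$-subsets of the rows. "With high probability" means with probability tending to one.

Put $B=(d-1)(D-1)$ in the biregular model and $B=(d-1)D$ in the independent model. Define $p_\star\in(1,2)$ by
$$\frac1{p_\star}=\frac12+\frac{\log\big((D-1)/(d-1)\big)}{2\log B}. \tag{1}$$
In the biregular model this is the value in the abstract.

## 3 The Stability Threshold

Our main result holds for all weights simultaneously, so it covers every training procedure.

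**Theorem 3.1 (Kernel vectors for arbitrary weights).** *In either model, fix $p>p_\star$. There is $C=C(d,D,p)$ such that, with high probability, every real matrix $W$ supported on $M$ has a vector $u$ satisfying*
$$Wu=0,\qquad \|u\|_\infty=1,\qquad \|u\|_p\le C .$$
*Moreover, each row of $M$ meets the support of $u$ in at most $C$ columns.*

Let $u_{[k]}$ keep the $k$ entries of $u$ of largest magnitude, and take $p<2$. The codes $u_{[k]}$ and $u_{[k]}-u$ give exactly the same activation. The first is $k$-sparse and has an entry of magnitude one. The second has Euclidean norm $O(k^{1/2-1/p})$. No inference procedure can distinguish them.

In the other direction, the $\ell_1$ guarantee extends to a range of norms.

**Theorem 3.2 (Identifiability in $\ell_p$).** *Let $M$ be a $(k,\varepsilon,d)$-expander with row degrees at most $D$, and let $W$ be a decoder on $M$ with flatness $\beta$. If $1\le p\le2$ and*
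$$\beta^2\varepsilon\big(1+(D-1)^{p-1}\big)<1,$$
*then*
$$\sigma_{k,p}(W)\ge\beta\,d^{1/p-1/2}\Big[(\beta^{-2}-\varepsilon)^{1/p}-\big((D-1)^{p-1}\varepsilon\big)^{1/p}\Big]>0 .$$

At $p=1$ this recovers both the condition and the constant of Mendoza-Smith. For $\beta=1$ and $\varepsilon\downarrow1/d$, the condition becomes $(D-1)^{p-1}<d-1$. In the biregular model this is exactly $p<p_\star$.

**Corollary 3.3 (Flat weights attain the optimal exponents).** *Fix $1\le p\le\infty$ and $\eta>0$, and write $\gamma_p=\max(0,1/p_\star-1/p)$. There are $c,C,\rho>0$ such that, with high probability in the biregular model, the following hold for all $1\le k\le\rho n$.*

1. *Every decoder on $M$ has $\sigma_{k,p}(W)\le Ck^{-\gamma_p+\eta}$ and $\Delta(W)\ge cn^{\gamma_2-\eta}$.*
2. *Every flat decoder on $M$ has $\sigma_{k,p}(W)\ge ck^{-\gamma_p-\eta}$ and $\Delta(W)\le Cn^{\gamma_2+\eta}$. If $p<p_\star$, it has $\sigma_{k,p}(W)\ge c$.*

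*Part 1 also holds in the independent model, with that model's $p_\star$.*

The method also gives bounds whose constants do not depend on the degrees.

**Theorem 3.4 (Arbitrary degrees).** *Fix $0<\delta<1$.*

1. *For $\delta^{1/4}<\lambda<1$ there is $C=C(\delta,\lambda)$ with the following property. Suppose $m\le\delta n$, $L\ge1$, and the support graph of $W\in\mathbb R^{m\times n}$ has girth greater than $2L$. Then there are a column $j$ and a vector $v$, supported within graph distance $L$ of $j$, with $v_j=1$ and $\operatorname{dist}_2(v,\ker W)\le C\lambda^L$.*
2. *In the independent model with $m=\delta n$ and any $2\le d=d(n)\le m$, with high probability every real $W$ supported on $M$ satisfies*
$$\Delta(W)\ge c(\delta)\,n^{\log(1/\delta)/(10\log(d^2/\delta))}.$$

Thus no weighting of a typical independent mask with $d=n^{o(1)}$ gives the Euclidean section sought by Guruswami, Lee and Wigderson. Appendix A contains all the proofs.

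## 4 Raising $d$ improves the exponent only logarithmically

Mendoza-Smith's experiments use $n/m=8$. Evaluating (1) for biregular masks at that ratio and at five of the reported degrees gives the following values.

| $d$ | 7 | 30 | 50 | 102 | 200 |
|---|---|---|---|---|---|
| $p_\star$ | 1.45 | 1.61 | 1.65 | 1.69 | 1.72 |
| $\gamma_2$ | 0.191 | 0.119 | 0.106 | 0.092 | 0.082 |

At fixed $\delta$, we have $\gamma_2\sim\log(1/\delta)/(4\log d)$ as $d\to\infty$. These exponents are asymptotic in $n$ and concern worst-case signed codes. They do not predict reconstruction error on a particular activation dataset.

## 5 Conclusion

On random biregular masks of fixed degree, the $\ell_1$ identifiability theorem extends to every $p<p_\star$. No choice of weights extends it, with a sparsity-independent constant, to any $p>p_\star$. Training cannot improve the Euclidean stability exponent either.

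We do not decide whether constant stability is possible at $p=p_\star$, and we do not claim that the threshold for independent columns is sharp. Designed or learned supports with many short cycles lie outside our obstruction.

## References

- R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss (2008). Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*.
- C. Bordenave, M. Lelarge and J. Salez (2013). Matchings on infinite graphs. *Probab. Theory Related Fields*.
- E. Candès and T. Tao (2005). Decoding by linear programming. *IEEE Trans. Inf. Theory*.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford (2015). Uniform sampling for matrix approximation. *ITCS*.
- V. Guruswami, J. Lee and A. Wigderson (2008). Euclidean sections of $\ell_1^N$ with sublinear randomness and error-correction over the reals. *RANDOM*.
- V. Guruswami, P. Manohar and J. Mosheiff (2022a). $\ell_p$-spread and restricted isometry properties of sparse random matrices. arXiv:2108.13578.
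- V. Guruswami, P. Manohar and J. Mosheiff (2022b). Sparsity and $\ell_p$-restricted isometry. arXiv:2205.06738.
- L. Gurvits (2011). Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation. arXiv:1106.2844.
- O. Heilmann and E. Lieb (1972). Theory of monomer-dimer systems. *Comm. Math. Phys.*
- B. Kashin (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*.
- R. Mendoza-Smith (2026). Expander sparse autoencoders: parameter-efficient dictionaries for mechanistic interpretability. arXiv:2607.01799.
- P. Vontobel (2013). The Bethe permanent of a nonnegative matrix. *IEEE Trans. Inf. Theory*.

## A Theory for learned weights on random masks

The proof of Theorem 3.1 has four steps. We rescale the matrix so that a fractional matching describes its entries. We bound the decay of its resolvent on the covering tree. We transfer that decay to the kernel of the finite matrix. Finally, we verify the required path counts for random masks. Only the last step uses randomness.

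### A.1 Rescaling gives a normal form

In Sections A.1–A.3, edges and neighbourhoods refer to the nonzero entries of $W$. We assume that $W$ has no zero column and that $m\le\delta n$, and we fix $\theta$ with $\delta<\theta<1$.

**Lemma A.1 (Normal form).** *There are a nonempty column set $J$, with $I=\Gamma(J)$ and $|I|\le\delta|J|$, and a matrix*
$$A=\operatorname{diag}(\alpha)\,W_{I,J}\operatorname{diag}(\omega),\qquad \alpha_a>0,\quad 0<\omega_j\le1,$$
*with the following properties. At least $(1-\delta/\theta)|J|$ columns have $\omega_j=1$. There are positive numbers $P_{aj}$ on the edges of $A$ such that*
$$\sum_jP_{aj}=1,\qquad \ell_j:=\sum_aP_{aj}\le\theta,\qquad A_{aj}^2=\frac{P_{aj}(1-P_{aj})}{1-\ell_j}. \tag{2}$$

*Proof.* Choose an inclusion-minimal nonempty $J$ with $|\Gamma(J)|\le\delta|J|$. For nonempty $R\subseteq I$, let $N(R)$ be its neighbourhood in $J$. Minimality gives
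$$|I|-|R|\ge|\Gamma(J\setminus N(R))|\ge\delta\big(|J|-|N(R)|\big),$$
so $|R|\le\delta|N(R)|$. By max-flow min-cut, some nonnegative edge weighting has row sums one and column sums at most $\delta$. Mix it with a small multiple of a positive row-stochastic weighting. This shows that the polytope
$$\Big\{P\ge0:\ \textstyle\sum_jP_{aj}=1,\ \ell_j\le\theta\Big\}$$
contains a point that is positive on every edge.

On this polytope, maximise the continuous function
$$\sum_e\big[P_e\log W_e^2-P_e\log P_e+(1-P_e)\log(1-P_e)\big]-\sum_j(1-\ell_j)\log(1-\ell_j).$$
The term $-P_e\log P_e$ has slope $+\infty$ at zero. The other terms have bounded derivatives, because $P_e\le\ell_j\le\theta$. A maximiser is therefore positive on every edge.

The constraints are linear, so the Karush–Kuhn–Tucker conditions hold at a maximiser. They read
$$\log\frac{W_{aj}^2(1-\ell_j)}{P_{aj}(1-P_{aj})}=\nu_a+\nu'_j,$$
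where $\nu'_j\ge0$, and $\nu'_j=0$ unless $\ell_j=\theta$. Set $\alpha_a=e^{-\nu_a/2}$ and $\omega_j=e^{-\nu'_j/2}$. Since $\sum_j\ell_j=|I|$, at most $\delta|J|/\theta$ columns have $\ell_j=\theta$. ∎

### A.2 Flat weights give the slowest decay on the covering tree

Let $S$ be the skew-symmetric matrix on $I\cup J$ with $S_{aj}=A_{aj}=-S_{ja}$ and all other entries zero. For a vertex $v$, let $\mathcal T_v$ be the tree of non-backtracking walks from $v$. Its *level* $s$ consists of the walks of length $s$, and $e_v$ also denotes the indicator of its root. For a function $f$ on the tree, $f^{(s)}$ and $f^{<L}$ are its restrictions to level $s$ and to the levels below $L$. Unmarked norms are Euclidean.

Write $\tilde S$ for the lift of $S$ to $\mathcal T_v$. By (2), the squared weights at each vertex sum to at most $1/(1-\theta)$. We have $\tilde S=T-T^\top$, where $T$ sends each vertex to its weighted children. The columns of $T$ have disjoint supports, so
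$$\|\tilde S\|\le2(1-\theta)^{-1/2}. \tag{3}$$
By skew-symmetry, $I+tS$ and $I+t\tilde S$ have inverses of norm at most one for every $t>0$. Put $\psi_{v,t}=(I+t\tilde S)^{-1}e_v$.

Suppose the column degrees are at most $d$, where $2\le d\le\infty$, and define
$$\Lambda(\theta)=\frac{\theta(d-1)}{d-\theta},$$
with $\Lambda(\theta)=\theta$ when $d=\infty$. Note that $\Lambda(d/D)=(d-1)/(D-1)$.

**Lemma A.2 (Resolvent decay).** *With $\Lambda=\Lambda(\theta)$, there is $C=C(\theta)$ such that, for all $t>0$ and $s\ge0$,*
$$\sum_{v\in I\cup J}\|\psi_{v,t}^{(s)}\|^2\le C|J|\,\Lambda^{s/2}. \tag{4}$$
*For every column $j$, the root value of $\psi_{j,t}$ is at least $1-\theta$.*

*Proof.* We first solve the tree recursion. On nonnegative edge vectors, consider the continuous, order-preserving map
$$F(x)_{aj}=\Bigg(t^{-2}+\sum_{i\ne j}\frac{A_{ai}^2}{1+\sum_{a'\ne a}A_{a'i}^2x_{a'i}}\Bigg)^{-1}.$$
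Let $x^*_{aj}=1/(1-P_{aj})$. By (2), the $i$-th summand at $x^*$ equals $P_{ai}$, so $F(x^*)\le x^*$. The iterates from zero therefore increase to a fixed point $x$ with $0<x\le x^*$.

Set $g_{a\to j}=x_{aj}/t^2$ and $g_{j\to a}=(1+\sum_{a'\ne a}A_{a'j}^2x_{a'j})^{-1}$. Every directed edge then satisfies
$$g_{v\to w}^{-1}=1+t^2\sum_{y\ne w}S_{vy}^2\,g_{y\to v}. \tag{5}$$
For a vertex $v$ and an edge $e=vw$, define
$$r_v=\Big(1+t^2\sum_yS_{vy}^2g_{y\to v}\Big)^{-1},\qquad z_e=t^2S_{vw}^2g_{v\to w}g_{w\to v},\qquad Q_e=\frac{z_e}{1+z_e}.$$
Equation (5) gives $g_{v\to w}=(1+z_e)r_v$. Hence $Q_e=t^2S_{vw}^2g_{w\to v}r_v$ and $\sum_{e\ni v}Q_e=1-r_v$. The bound $x\le x^*$ gives $r_j\ge1-\ell_j\ge1-\theta$. Thus $Q$ has row sums at most one and column sums at most $\theta$.

Define a function on $\mathcal T_{v_0}$ by
$$\psi(v_0,\dots,v_s)=r_{v_0}\prod_{i=1}^s\big(-tS_{v_iv_{i-1}}\,g_{v_i\to v_{i-1}}\big).$$
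Equation (5) and the definition of $r_{v_0}$ give $(I+t\tilde S)\psi=e_{v_0}$ pointwise. The square of the $i$-th factor is $z_{v_{i-1}v_i}r_{v_i}/r_{v_{i-1}}$. Therefore
$$\psi(v_0,\dots,v_s)^2=r_{v_0}r_{v_s}\prod_{i=1}^sz_{v_{i-1}v_i}\le\prod_{i=1}^sz_{v_{i-1}v_i}. \tag{6}$$

It remains to sum these products. Let $\xi_e=\sqrt{z_e}$. Define the symmetric edge-indexed matrix $N_{\rm row}$ by $N_{\rm row}(e,f)=\xi_e\xi_f$ when $e\ne f$ share a row, and zero otherwise. Define $N_{\rm col}$ likewise. For $s\ge1$, the sum of the right side of (6) over walks starting on a given side of the graph is $\xi^\top N_1\cdots N_{s-1}\xi$, where the factors alternate between $N_{\rm row}$ and $N_{\rm col}$.

Each of these matrices has one nonnegative block per vertex on its side, and the norm of a block is its largest eigenvalue. For $\kappa>0$, Cauchy–Schwarz gives
$$\Big(\sum_{e\ni v}\xi_ef_e\Big)^2\le\sum_{e\ni v}\frac{z_e}{\kappa+z_e}\ \sum_{e\ni v}(\kappa+z_e)f_e^2 .$$
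So the block at $v$ has norm at most $\kappa$ whenever $\sum_{e\ni v}z_e/(\kappa+z_e)\le1$. At a row this holds with $\kappa=1$. At a column it holds with $\kappa=\Lambda$, since concavity gives
$$\sum_{e\ni j}\frac{z_e}{\Lambda+z_e}=\sum_{e\ni j}\frac{Q_e}{\Lambda+(1-\Lambda)Q_e}\le\frac{\theta}{\Lambda+(1-\Lambda)\theta/d}=1 .$$
Equal weights are extremal in this step.

At least $s/2-1$ of the factors are $N_{\rm col}$, and $\|\xi\|^2\le|J|/(1-\theta)$. The total at level $s\ge1$ is thus at most $2|J|\Lambda^{s/2-1}/(1-\theta)$, where $\Lambda\ge\theta/2$. The total at level zero is at most $2|J|$. In particular $\psi$ is square-summable, so it equals $\psi_{v_0,t}$. Both claims follow. ∎

### A.3 A gap on the row side gives exact kernel vectors

The finite matrix $A$ may have tiny singular values, so a vector with a small image need not be close to its kernel. We control this through a spectral gap on the tree. Let $\tilde A$ be the lift of $A$.

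**Lemma A.3 (Row-side gap).** *On a tree rooted at a row, every square-summable function $y$ on the row vertices satisfies $\|\tilde A^\top y\|^2\ge\frac14(1-\theta)^2\|y\|^2$.*

*Proof.* Put $w=\tilde A^\top y$. Consider a column vertex $j$ with parent $a$ and children $a'$. By (2),
$$\sqrt{P_{aj}(1-P_{aj})}\,|y_a|\le\sqrt{1-\ell_j}\,|w_j|+\sum_{a'}\sqrt{P_{a'j}(1-P_{a'j})}\,|y_{a'}| .$$
Apply Cauchy–Schwarz with the weights $(1-\ell_j)/2$ and $P_{a'j}$. Their sum is
$$1-P_{aj}-\frac{1-\ell_j}2\le(1-P_{aj})\frac{1+\theta}2 .$$
We obtain
$$P_{aj}y_a^2\le\frac{1+\theta}2\Big(2w_j^2+\sum_{a'}(1-P_{a'j})y_{a'}^2\Big).$$
Let $Y=\sum_a(1-P_{a,\mathrm{parent}(a)})y_a^2$, with coefficient one at the root. The row sums of $P$ are one, so summing over $j$ gives $Y\le\frac{1+\theta}2(2\|w\|^2+Y)$. The claim follows from $(1-\theta)\|y\|^2\le Y<\infty$. ∎

Let $\mu_s\ge1$ be the largest number of paths of length at most $s$ between two vertices of the support graph.

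**Proposition A.4 (Local kernel vectors).** *Fix $2\le d\le\infty$, $0<\delta<1$ and $\Lambda(\delta)^{1/4}<\lambda<1$. There is $C=C(d,\delta,\lambda)$ with the following property. Let $W\in\mathbb R^{m\times n}$ have $m\le\delta n$, column degrees at most $d$, and girth greater than $L\ge1$. Then for some column $j$ there is a kernel vector*
$$u=e_j+u_1+\dots+u_L,\qquad \|u_s\|\le C\sqrt{\mu_s}\,\lambda^s\quad(1\le s\le L),$$
*where each $u_s$ with $s<L$ is supported on the endpoints of paths of length $s$ from $j$.*

*Proof.* If column $j$ is zero, take $u=e_j$. Otherwise choose $\theta\in(\delta,1)$ and an integer $h\ge1$ such that $\Lambda=\Lambda(\theta)$ satisfies $\Lambda^{(1-1/(2h))/4}\le\lambda$. Apply Lemma A.1. Constants below depend only on $\delta,\theta,h,\Lambda$ and $\lambda$.

*Step 1: transfer the resolvent.* Let $\pi$ push a finitely supported function on $\mathcal T_v$ to $I\cup J$, by summing over walks with the same endpoint. Then $\pi\tilde S=S\pi$. Non-backtracking walks of length at most $L$ are paths. Hence $\|\pi f\|^2\le\mu_s\|f\|^2$ whenever $f$ is supported on levels up to $s\le L$.

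The function
$$(I+t\tilde S)\psi_{v,t}^{<L}-e_v=-(I+t\tilde S)\big(\psi_{v,t}-\psi_{v,t}^{<L}\big)$$
is supported on levels up to $L$, as its left side shows. Apply $\pi$ and then $(I+tS)^{-1}$. By (3) and (4), for $t\ge1$,
$$\sum_v\big\|(I+tS)^{-1}e_v-\pi\psi_{v,t}^{<L}\big\|^2\le C\mu_L|J|\,t^2\Lambda^{L/2}. \tag{7}$$

*Step 2: approximate the kernel projection.* Set $t=\Lambda^{-L/(8h)}$ and
$$\phi(x)=\prod_{i=1}^h\frac1{1+i^2t^2x}=\sum_{i=1}^h\frac{c_i}{1+i^2t^2x}.$$
The coefficients $c_i$ depend only on $h$. Put $f_v=\phi(-\tilde S^2)e_v$.

We have $(I+tS)^{-1}=(I-tS)(I-t^2S^2)^{-1}$. So the restriction of $(I+tS)^{-1}e_v$ to the side containing $v$ is $(I-t^2S^2)^{-1}e_v$, and the same holds on the tree. Apply (4) and (7) at $t,2t,\dots,ht$, and use $t^2\Lambda^{L/2}\le\lambda^{2L}$. This gives
$$\sum_v\|f_v^{(s)}\|^2\le C|J|\Lambda^{s/2},\qquad \sum_v\big\|\phi(-S^2)e_v-\pi f_v^{<L}\big\|^2\le C\mu_L|J|\lambda^{2L}. \tag{8}$$

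The diagonal blocks of $-S^2$ are $AA^\top$ and $A^\top A$. For a row $a$, Lemma A.3 gives $\|f_a\|^2\le Ct^{-4h}=C\Lambda^{L/2}\le C\lambda^{2L}$. The row terms of (8) therefore imply
$$\|\phi(AA^\top)\|_F^2\le C\mu_L|J|\lambda^{2L}.$$

Let $\Pi$ be the orthogonal projection onto $\ker A$. The matrices $AA^\top$ and $A^\top A$ have the same nonzero eigenvalues, and $\phi(0)=1$. Hence $\|\phi(A^\top A)-\Pi\|_F\le\|\phi(AA^\top)\|_F$. The column terms of (8) now yield
$$\sum_{j\in J}\big\|\Pi e_j-\pi f_j^{<L}\big\|^2\le C\mu_L|J|\lambda^{2L}. \tag{9}$$

*Step 3: undo the scaling.* At least $(1-\delta/\theta)|J|$ columns have $\omega_j=1$, and $\Lambda^{1/2}<\lambda^2$. Averaging (8) and (9) gives a column $j$ with $\omega_j=1$ and
$$\sum_{s\ge0}\frac{\|f_j^{(s)}\|^2}{\lambda^{2s}}+\frac{\|\Pi e_j-\pi f_j^{<L}\|^2}{\mu_L\lambda^{2L}}\le C .$$

Let $\nu$ be the spectral measure of $-\tilde S^2$ at the root of $\mathcal T_j$. Lemma A.2 gives $\int(1+\tau^2x)^{-1}d\nu(x)\ge1-\theta$ for every $\tau>0$. Letting $\tau\to\infty$ gives $\nu(\{0\})\ge1-\theta$. The root value $\varrho=\int\phi\,d\nu$ of $f_j$ is therefore at least $1-\theta$.

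With $\Omega=\operatorname{diag}(\omega)$, set
$$u=\varrho^{-1}\Omega\Pi e_j,\qquad u_s=\varrho^{-1}\Omega\,\pi f_j^{(s)}\ \ (1\le s<L),\qquad u_L=\varrho^{-1}\Omega\big(\Pi e_j-\pi f_j^{<L}\big),$$
and extend these vectors by zero outside $J$. Then $Wu=0$, because $I=\Gamma(J)$. The level-zero term is $e_j$, because $\omega_j=1$. The norm bounds hold because $\Omega$ is a contraction. ∎

### A.4 Random masks have few path collisions

To obtain the full exponent we need neighbourhoods of size nearly $n$. These are not trees, but few of their paths share an endpoint.

**Lemma A.5 (Pruning).** *In either model of Section 2.1, fix $0<\eta<1$. Put $b=B^{1/(2-2\eta)}$ and $L=\lfloor\log_bn\rfloor$. There is $K$ such that, with high probability, deleting at most $\eta n$ columns leaves a mask of girth greater than $L$ with the following properties. For $1\le s\le L$, we have $\mu_s\le Ks^2$, and each column starts at most $Kb^s$ paths of length $s$.*

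*Proof.* Let $H$ be a connected bipartite graph with $v_c$ columns, $v_r$ rows, $e=O(\log n)$ edges and cycle rank $\chi=e-v_c-v_r+1$. Put $D_*=B/(d-1)$. If $v_c,v_r\le V$, the expected number of embeddings of $H$ in $M$ is at most
$$C(dn)^{1-\chi}(d-1)^{e-v_c}D_*^{\,e-v_r}\le C'nB^{V}(B/n)^\chi . \tag{10}$$

To see this in the independent model, note that there are at most $n^{v_c}m^{v_r}$ placements. Each occurs with probability at most $(1+o(1))d^{v_c}(d-1)^{e-v_c}m^{-e}$. For the biregular model, use the configuration model. Each placement has at most $d^{v_c}(d-1)^{e-v_c}D^{v_r}(D-1)^{e-v_r}$ choices of half-edges, each realised with probability $(1+o(1))(dn)^{-e}$. At fixed degrees, conditioning on simplicity costs a constant factor.

*Girth.* Since $B^{L/2}\le n^{1-\eta}$, (10) shows that the expected number of cycles of length at most $L$ is $O(n^{1-\eta})$. Delete one column from each. With high probability this removes $o(n)$ columns.

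*Growth.* The path bound is deterministic in the biregular model. In the independent model, let $Z_s$ count all paths of length $s$ that start at a column. By (10), $\mathbb EZ_s\le CnB^{s/2}$. Paths with no common column occur independently, and any other pair has a connected union. So (10) also gives $\operatorname{Var}Z_s=O_s(n)$ for fixed $s$.

Apply Chebyshev's inequality for $s\le s_0$ and Markov's inequality to the sum over $s>s_0$, and then let $s_0\to\infty$. Since $b>\sqrt B$, this shows that $\sum_{s\le L}b^{-s}Z_s\le C''n$ with high probability. Delete the columns that contribute more than $2C''/\eta$ to this sum. There are at most $\eta n/2$ of them.

*Collisions.* Let $N=\lceil3/\eta\rceil$. Suppose two vertices are joined by $N$ paths of length at most $L$, each containing an edge absent from its predecessors. Their union is built from the first path by attaching $\chi\ge N-1$ ears, each specified by two endpoints and a length. There are at most $2L(CL^3)^\chi$ such shapes, and we may take $V=N(L/2+1)$. By (10), the expected number of these unions is at most
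$$\sum_{\chi\ge N-1}CL\,n^{1+N(1-\eta)}(CL^3/n)^\chi=n^{2-N\eta+o(1)}=o(1).$$

So, with high probability, the paths of length at most $L$ between any two vertices together cover at most $N(L+1)$ vertices. In the pruned mask, a path of length at most $L/2$ is determined by its endpoints. Thus $\mu_s=1$ for $s\le L/2$. A path of length at most $L$ splits into three such paths, so it is determined by its endpoints and two break points. Hence $\mu_L\le N^2(L+1)^2$, which gives $\mu_s\le Ks^2$ for all $1\le s\le L$. ∎

### A.5 Proof of Theorem 3.1

By monotonicity of norms we may assume $p\le2$. Put $\zeta=1/p-1/2$. By (1), the condition $p>p_\star$ says that $B^{\zeta/2}\Lambda(\delta)^{1/4}<1$. Choose $\eta>0$ small and then $\lambda$ so that, with $b$ as in Lemma A.5,
$$\delta':=\frac{\delta}{1-\eta}<1,\qquad \lambda>\Lambda(\delta')^{1/4},\qquad b^\zeta\lambda<1 .$$

Condition on the event of Lemma A.5, which depends only on $M$. Given any $W$, apply Proposition A.4 with $\delta'$ to the retained columns. Each $u_s$ has $O(b^s)$ nonzero entries. For $s=L$ this holds because $n\le b^{L+1}$. Hölder's inequality gives
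$$\|u_s\|_p\le Cb^{\zeta s}\|u_s\|_2\le C's\,(b^\zeta\lambda)^s .$$
Summing over $s$ gives $\|u\|_p=O(1)$.

For $s<L$, the vector $u_s$ vanishes at $j$, and $\|u_L\|_2=o(1)$. Hence $\|u\|_\infty\ge1/2$ for large $n$, and we may normalise $u$. Finally, the bound on paths of length two shows that each row meets at most $Kb^2+1$ retained columns. ∎

### A.6 Proof of Theorem 3.2

Let $u$ be $k$-sparse with support $U$. Every subset of $U$ expands. By max-flow min-cut, there are weights $\tau_{aj}\ge0$ on the mask edges of $U$ with row sums at most one and column sums at least $(1-\varepsilon)d$. Increase them until every row of $\Gamma(U)$ has sum one. Sums over $a,j$ below run over these edges.

Put $w=\beta/\sqrt d$. Each column has $\sum_a(1-\tau_{aj})\le\varepsilon d$, so
$$X:=\sum_{a,j}(1-\tau_{aj})|W_{aj}u_j|^p\le\varepsilon d\,w^p\|u\|_p^p .$$
Normalisation gives $1\le w^{2-p}\sum_a|W_{aj}|^p$, that is, $\sum_a|W_{aj}|^p\ge d\,w^p\beta^{-2}$. Therefore
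$$Y:=\sum_{a,j}\tau_{aj}|W_{aj}u_j|^p\ge d\,w^p(\beta^{-2}-\varepsilon)\|u\|_p^p .$$

On each edge, the triangle and Hölder inequalities give
$$|W_{aj}u_j|\le|(Wu)_a|+\Big((D-1)^{p-1}\sum_{i\ne j}|W_{ai}u_i|^p\Big)^{1/p}.$$
Apply Minkowski's inequality with the weights $\tau_{aj}$, using $\sum_{j\ne i}\tau_{aj}=1-\tau_{ai}$. We obtain
$$Y^{1/p}\le\|Wu\|_p+\big((D-1)^{p-1}X\big)^{1/p}.$$
Substituting the bounds on $X$ and $Y$ proves the theorem. ∎

### A.7 Consequences

We use Stechkin's inequality, $\|u-u_{[k]}\|_p\le k^{1/p-1/q}\|u\|_q$ for $q\le p$.

*Proof of Corollary 3.3.* For part 1, the stability bound is immediate when $p\le p_\star$, since $\sigma_{k,p}\le\sqrt d$. Otherwise choose $q\in(p_\star,p)$ close to $p_\star$, and take $u$ from Theorem 3.1 with exponent $q$. On the support of $u$, the decoder has bounded row and column degrees and entries of magnitude at most one. Its $\ell_p$ operator norm there is bounded, so
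$$\|Wu_{[k]}\|_p=\|W(u-u_{[k]})\|_p\le Ck^{1/p-1/q},\qquad \|u_{[k]}\|_p\ge1 .$$
For any $q>p_\star$, that theorem also gives a kernel vector with $\|u\|_2\ge1$ and $\|u\|_1\le Cn^{1-1/q}$. Hence $\Delta(W)\ge cn^{1/q-1/2}$.

For part 2, fix $1\le q<p_\star$. Choose $\varepsilon>1/d$ with $\varepsilon(1+(D-1)^{q-1})<1$. We recall the standard expansion bound. In the configuration model, expose the $ds$ edges of a set of $s\le n/2$ columns. Each hits an already visited row with conditional probability at most $2Ds/n$. For small $\rho$, the probability that some set of at most $\rho n$ columns fails to expand is at most
$$\sum_{1\le s\le\rho n}\binom ns2^{ds}(2Ds/n)^{\varepsilon ds}\le\sum_{1\le s\le\rho n}\big[C(s/n)^{\varepsilon d-1}\big]^s=o(1).$$

Theorem 3.2 now gives $\sigma_{k,q}(W)\ge c$ for every flat decoder and every $k\le\rho n$. If $p<p_\star$, take $q=p$. Otherwise take $q$ close to $p_\star$. The image of a $k$-sparse vector $u$ has at most $dk$ nonzero entries, so
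$$\|Wu\|_p\ge(dk)^{1/p-1/q}\|Wu\|_q\ge c'k^{1/p-1/q}\|u\|_p .$$

Finally, take $q$ close to $p_\star$ from below, $u\in\ker W$ and $k=\lfloor\rho n\rfloor$. Then $c\|u_{[k]}\|_q\le\|W(u-u_{[k]})\|_q\le D\|u-u_{[k]}\|_q$. Thus
$$\|u\|_2\le\|u\|_q\le C\|u-u_{[k]}\|_q\le C'n^{1/q-1}\|u\|_1,$$
which gives $\Delta(W)\le C'n^{1/q-1/2}$. ∎

*Proof of Theorem 3.4.* Girth greater than $2L$ implies $\mu_L=1$. Part 1 is therefore Proposition A.4 with $d=\infty$ and $v=u-u_L$.

For part 2, put $G=d^2/\delta$, $L=\lfloor\frac12\log_Gn\rfloor$ and $\lambda=\delta^{1/5}$. If $L=0$, the claim follows from $\Delta\ge1$. Otherwise, note that any given $e$ edges are all present with probability at most $(d/m)^e$. So the expected number of cycles of length $2s$ is at most $G^s$. The same bound holds for paths of length $2s$ from a given column.

There are thus at most $2\sqrt n$ cycles of length up to $2L$ in expectation. A given column has at most $2n^{1/4}$ columns within distance $L$ in expectation. By Markov's inequality, with high probability we can delete $o(n)$ columns so that the girth exceeds $2L$ and every such neighbourhood has at most $\sqrt n$ columns.

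Apply part 1 with a ratio slightly larger than $\delta$. It gives a $\sqrt n$-sparse vector $v$ with $\|v\|_2\ge1$, and a kernel vector $u$ with $\|u-v\|_2\le C\lambda^L$. If $C\lambda^L\le1/2$, then $\|u\|_2\ge\|v\|_2/2$ and $\|u\|_1\le(n^{1/4}+C\lambda^L\sqrt n)\|v\|_2$. Hence
$$\Delta(W)\ge\frac1{2\,(n^{-1/4}+C\lambda^L)}.$$
If $C\lambda^L>1/2$, this inequality holds because $\Delta\ge1$. The bound $\lambda^L\le\lambda^{-1}n^{-\log(1/\delta)/(10\log G)}$ completes the proof. ∎
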